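# Depth-2 Neural Networks That Solve the Incompressible Navier-Stokes Equations Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the physics-informed residual risk of a depth-2 net for the incompressible Navier-Stokes equations can vanish. In two and three dimensions, we classify all bounded viscous flows that are finite sums of plane waves with arbitrary profiles. Up to a change of frame, they are single plane waves, parallel flows, Taylor flows and Beltrami flows, and all of them solve the heat equation. This extends the viscous classification of Kishimoto and Yoneda from finitely many Fourier modes to spectra on finitely many lines. Consequently no bounded analytic activation lets a depth-2 net carry a nonlinear transfer of energy exactly, even with time-dependent weights. In the usual space-time architecture, only uniform flows have zero residual risk.

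## 1 Introduction

A Physics-Informed Neural Network (PINN) is trained by penalizing the residual of a differential equation. For the Navier-Stokes equations, De Ryck, Jagtap and Mishra (2024) showed that this risk can be made arbitrarily small by sufficiently wide tanh nets.

Andre-Sloan, Kumar, Frangi and Mukherjee (2026) study the generalization gap of this risk for depth-2 nets with bounded activations. Their analysis leads them to propose new activations for fluid dynamics, such as $\tanh^3$, which they test on the Taylor-Green vortex.

That benchmark has an unusual feature: at every instant it is itself a depth-2 net, with two sine neurons. For the viscous Burgers equation, a single tanh neuron is an exact solution in which convection balances diffusion. This suggests asking of the activation the strongest property one could want.

> *Which Navier-Stokes flows are exactly depth-2 nets? Can some activation reproduce nonlinear fluid motion with finitely many neurons and zero risk?*

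### 1.1 Summary of Results

**Theorem (Informal Statement of Theorem 1).** *In dimension 2 or 3, suppose that a bounded viscous flow is a finite sum of bounded ridge functions at uncountably many times. The number of terms, their directions and their profiles may all depend on time. Then, up to a Galilean boost, the flow is a plane wave, a parallel flow, a Taylor flow or a Beltrami flow.*

The profiles need not be periodic, decaying or band-limited. The theorem shows that as soon as two waves advect each other, every profile is a sinusoid and all have the same wavelength. Corollary 2 translates this into a statement about the PINN risk on a cube.

#### 1.1.1 Organization

Section 1.2 reviews earlier classifications. Section 2 gives the definitions and Section 3 the main results. Section 4 states the lemmas and deduces the results from them, and Section 5 proves the lemmas. Section 6 returns to the Taylor-Green vortex, and Section 7 lists open questions.

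### 1.2 Earlier Work on Superpositions of Plane Waves

The solutions in our list are classical; see Walsh (1992) and Prugger and Rademacher (2021). The latter construct superpositions of plane waves by requiring the convective term to be a gradient. We prove that this requirement is automatic.

Elgindi, Hu and Šverák (2017) classified two-dimensional Euler flows with finitely many Fourier modes. The closest work to ours is Kishimoto and Yoneda (2022), who did the same in three dimensions, including the viscous case in their Theorem 5.1. A recent preprint (arXiv:2612.27700) treats a different class, namely finite-energy flows on $\mathbb R^{d-1}\times\mathbb T$ with finitely many modes in the periodic variable.

The finite-mode classifications start from the extreme points of the Fourier support. A neuron can have a whole line as its Fourier support, so there may be no extreme point to start from. Our main task is to prove that the support is compact. We borrow the convex hull viewpoint from Elgindi, Hu and Šverák, and the use of the Gauss-Bonnet theorem from Kishimoto and Yoneda.

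## 2 Mathematical Setup

We consider, for $\nu>0$ and $t$ in an open interval $I$,
$$\partial_tu+(u\cdot\nabla)u+\nabla p=\nu\Delta u,\qquad \nabla\cdot u=0. \tag{1}$$

**Definition 1 (Depth-2 Nets).** An activation $\sigma$ is *admissible* if it is real-analytic on $\mathbb R$, and $\sigma$ and each of its derivatives are bounded. A *depth-2 net* is a field
$$\mathcal N(x,t)=\sum_{q=1}^{q_0}a_q(t)\,\sigma\big(w_q(t)\cdot x+b_q(t)\big)$$
with $C^1$ weights $a_q,w_q:I\to\mathbb R^d$ and $b_q:I\to\mathbb R$. It is a *space-time net* if $a_q,w_q$ are constant and $b_q$ is affine.

Powers of tanh and of the sigmoid are admissible, as are sine, erf and the Gaussian. The nets of Andre-Sloan et al. are space-time nets.

**Definition 2 (Residual Risk).** Let $\ell\ge0$ be continuous and vanish exactly at $0$, like the Huber loss. For $\lambda_0>0$ and any pressure $p$ with continuous spatial gradient, set
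$$R_{res}(\mathcal N,p)=\int_{[0,1]^d\times I}\Big[\sum_{i=1}^d\ell\big((\partial_t\mathcal N+(\mathcal N\cdot\nabla)\mathcal N+\nabla p-\nu\Delta\mathcal N)_i\big)+\lambda_0\,\ell(\nabla\cdot\mathcal N)\Big]dx\,dt .$$

**Definition 3 (Bounded Flows).** A *bounded flow* is a mild solution of $\partial_tu=\nu\Delta u-\mathbb P\nabla\cdot(u\otimes u)$ on $\mathbb R^d\times I$ that is bounded on compact time intervals. Here $\mathbb P$ is the Leray projection.

Bounded flows are unique forward in time, and their spatial derivatives are bounded on compact time intervals (Koch et al. 2009, Section 4). They are analytic in $t$ with values in $L^\infty$ (Dong and Zhang 2020, Theorem 3.1). Hence a bounded flow is determined by its value at any one time.

The *spectrum* $\operatorname{spec}f$ is the support of the distributional Fourier transform of $f$. The spectrum of a bounded ridge function $V(k\cdot x)$ lies in the line $\mathbb Rk$. We regard two-dimensional flows as three-dimensional ones with zero third component.

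## 3 Main Result on Exact Depth-2 Solutions of Navier-Stokes

**Theorem 1 (Classification).** *Let $d\in\{2,3\}$ and let $u$ be a bounded flow. Suppose that for uncountably many $t$, the spectrum of $u(\cdot,t)$ lies in a finite union of lines through the origin. Then for some constant vector $c$, the field $u(x+ct,t)-c$ is one of the following, where $k,n$ are unit vectors and $\lambda>0$.*

- **(a)** *A plane wave $U(k\cdot x,t)$, where $U\perp k$ solves the heat equation.*
- **(b)** *A parallel flow $\theta(x,t)\,n$, where $n\cdot\nabla\theta=0$ and $\theta$ solves the heat equation.*
- **(c)** *A Taylor flow $e^{-\nu\lambda^2t}(n\times\nabla\psi_0+\gamma\psi_0n)$, where $\gamma\in\mathbb R$ and $\psi_0$ is a trigonometric polynomial with $n\cdot\nabla\psi_0=0$ and $-\Delta\psi_0=\lambda^2\psi_0$.*
- **(d)** *A Beltrami flow $e^{-\nu\lambda^2t}B(x)$, where $B$ is a trigonometric polynomial with $\operatorname{curl}B=\pm\lambda B$.*

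*For $d=2$, only (a) and (c) with $\gamma=0$ occur.*

Conversely, every bounded field in this list is a bounded flow, since it solves the heat equation and $\mathbb P\nabla\cdot(u\otimes u)=0$.

**Corollary 2 (Nets with Zero Risk).** *Let $\sigma$ be admissible and suppose that $R_{res}(\mathcal N,p)=0$ for some $p$.*

1. *If $d\in\{2,3\}$, then $\mathcal N(x+\xi(t),t)-\xi'(t)$ is one of (a)–(d) for some path $\xi$.*
2. *If $d\in\{2,3\}$ and $\mathcal N$ is a space-time net, then $\mathcal N$ is independent of $x$.*
3. *If $\sigma$ is a positive integer power of tanh or of the sigmoid, then $\mathcal N$ is independent of $x$. This holds for every $d\ge2$ and for time-dependent weights.*

## 4 Classification of Exact Solutions (Theorem 1)

### 4.1 An Outline of the Proof Technique

A divergence-free wave does not advect itself. We use this and viscosity to show that all profiles are entire. Far out in the complex domain, the two largest waves must then have the same local frequency. A minimal-angle argument shows that this frequency cannot tend to infinity. The spectrum is therefore compact, and convex geometry completes the proof.

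All lemmas assume the hypothesis of Theorem 1. The first holds for every $d\ge2$.

**Lemma 3 (Entire Profiles).** *There are pairwise nonparallel unit vectors $k_1,\dots,k_m$ and a decomposition*
$$u=c(t)+\sum_jU_j(k_j\cdot x,t),\qquad U_j\perp k_j.$$
*There is $\rho\geq 2$ such that each $t_0\in I$ is the centre of a complex disc $D$ for which the $U_j$ are holomorphic on $\mathbb C\times D$, with*
$$|U_j(\zeta,t)|\le\exp\big(C(1+|\operatorname{Im}\zeta|)^\rho\big).$$
*The spectra of $u(\cdot,t)$ and $\partial_tu(\cdot,t)$ lie in a fixed set $S\subset\bigcup_j\mathbb Rk_j$. For all but countably many $t$, we have $\operatorname{spec}u(\cdot,t)=S$ and no $U_j(\cdot,t)$ is constant.*

Let $\mathcal E$ be the class of entire functions that are real on $\mathbb R$ and obey such a bound. For $f\in\mathcal E$ write
$$\|f\|_s=\sup_{\operatorname{Im}\zeta=s}|f(\zeta)|,\qquad \varphi_f(s)=\log\|f\|_s .$$
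The function $\varphi_f$ is even and, by the three-lines theorem, convex. Its right derivative thus satisfies $\varphi_f'(s)=O(s^\rho)$. Vertical integration and Cauchy's estimate give, for $s\ge0$,
$$\varphi_f'(s)\|f\|_s\le\|f'\|_s,\qquad \|f^{(a)}\|_s\le C_a\big(1+\varphi_f'(s+1)\big)^a\|f\|_s. \tag{2}$$
By the Paley-Wiener-Schwartz theorem, the *type* $\lim_{s\to\infty}\varphi_f(s)/s$ equals $\sup\{|\xi|:\xi\in\operatorname{spec}f\}$. In particular, a nonconstant $f$ has $\varphi_f'\ge c>0$ and $\|f\|_s\le C\|f'\|_s$ for large $s$.

**Lemma 4 (A Good Time).** *There is a time, outside the countable set of Lemma 3, at which $\|\partial_tU_j\|_s\le s^C\|U_j\|_s$ for all $j$ and all large $s$.*

Fix this time. Index the waves by the *directions* $k\in\{\pm k_1,\dots,\pm k_m\}$, with $U_{-k}(\zeta)=U_k(-\zeta)$. Sums over directions use one sign for each line. Put
$$\varphi_k=\varphi_{U_k},\qquad \varphi(s)=\max_k\varphi_k(s),\qquad \Phi(y)=\max_k\varphi_k(k\cdot y).$$

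The interaction of two waves is $N_{kl}=\operatorname{curl}[(U_k\cdot l)U_l'+(U_l\cdot k)U_k']$. Given a plane $E\ni k$ with unit normal $n$, write $U_k=\alpha_k\,n\times k+\beta_kn$. For $k,l\in E$ and $c_{kl}=n\cdot(k\times l)$, direct computation gives
$$N_{kl}=X_{kl}\,n+\nabla Y_{kl}\times n,\qquad X_{kl}=c_{kl}(\alpha_k\alpha_l''-\alpha_l\alpha_k''),\qquad Y_{kl}=c_{kl}(\alpha_k\beta_l'-\alpha_l\beta_k'). \tag{3}$$
The sum $N$ of the $N_{kl}$ over unordered pairs equals $-\operatorname{curl}(\partial_tu+c\cdot\nabla u-\nu\Delta u)$. Hence, for each $a\ge 0$ and large $|y|$,
$$\operatorname{spec}N\subset S,\qquad \sup_x|\nabla^aN(x+iy)|\le|y|^{C_a}e^{\Phi(y)}. \tag{4}$$
Thus an expression quadratic in the waves grows essentially no faster than a single wave.

Lemmas 5–9 concern two cases.

- In the *planar case*, $d=2$ and $m\ge2$. Points $y$ range over $\mathbb R^2$, and $\beta_k=0$.
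- In the *spatial case*, the directions span $\mathbb R^3$, and $y$ ranges over $\mathbb R^3$.

A *blow-down* is a sequence $r_n\to\infty$ for which all the limits
$$F_k(s)=\lim_n\varphi_k(r_ns)/\varphi(r_n)$$
exist and are finite. They are even and convex, with $F_k(0)=0$. We set $\Lambda_n=\varphi(r_n)/r_n$, so that $c\le\Lambda_n\le Cr_n^\rho$.

**Lemma 5 (Doubling).** *For large $s$, $\varphi(2s)\le C\varphi(s)$. Hence every sequence $r_n\to\infty$ contains a blow-down, and $\max_kF_k(s)>0$ for $s>0$. In every blow-down, the directions with $F_k\not\equiv0$ span $\mathbb R^d$.*

For $T>0$, the set $\Pi_T=\{y:F_k(k\cdot y)\le T\text{ for all }k\}$ is therefore a bounded symmetric polytope. Define $s_{k,n}>0$ by $\varphi_k(s_{k,n})=T\varphi(r_n)$.

**Lemma 6 (Circular Polarization).** *Fix a blow-down in the spatial case. The following holds for almost every $T$. For each face normal $k$ of $\Pi_T$, suppose that $\operatorname{Im}\zeta_{k,n}=s_{k,n}$ and that, along a common subsequence, $U_k(\zeta_{k,n})/\|U_k\|_{s_{k,n}}\to A_k$ with $|A_k|=1$. Then there is one sign $\epsilon$ such that $-ik\times A_k=\epsilon A_k$ for all these $k$.*

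In particular, along a subsequence, $\|\alpha_k\|_{s_{k,n}}\ge\frac12\|U_k\|_{s_{k,n}}$ for every face normal $k$ and every plane through $k$. In the planar case this is trivial.

For nonparallel $k,k'$, use the components $\alpha,\beta$ of the plane they span, and define
$$\mu_k(s)=\frac{(\|\alpha_k'''\|_s,\ \|\beta_k''\|_s)}{\|\alpha_k'\|_s},$$
$$\operatorname{gap}(y)=\min\{\varphi_k(k\cdot y),\varphi_{k'}(k'\cdot y)\}-\max\{0,\ \varphi_l(l\cdot y):l\ne\pm k,\pm k'\}.$$
We set $|\mu_k|=\infty$ if $\alpha_k$ is constant. In a blow-down, the pair $(k,k')$ *leads at* $y$ if $k\cdot y>0$, $k'\cdot y>0$ and
$$F_k(k\cdot y)>F_{k'}(k'\cdot y)>\max\{0,\ F_l(l\cdot y):l\ne\pm k,\pm k'\}.$$

**Lemma 7 (The Two Leading Waves).**

1. *For every $L>0$ there is $K$ with the following property. If $|y|$ is large, $\operatorname{gap}(y)\ge K\log|y|$ and $|\mu_k(k\cdot y)|\le|y|^L$, then $|\mu_k(k\cdot y)-\mu_{k'}(k'\cdot y)|\le|y|^{-L}$.*
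2. *For almost every $y$ at which $(k,k')$ leads, $F_k'(k\cdot y)=F_{k'}'(k'\cdot y)=:\lambda>0$. Along a subsequence there are $y_n$ with $y_n/r_n\to y$ and $\mu_k(k\cdot y_n)=\big((1+o(1))\lambda^2\Lambda_n^2,\ O(\Lambda_n)\big)$.*

**Lemma 8 (Compact Spectrum).** *Every $U_k$ has finite type.*

**Lemma 9 (One Shell).** *At the good time, $u$ is a constant plus a field of the form (c) with $\gamma=0$ in the planar case. It is a constant plus a field of the form (d) in the spatial case.*

The last lemma treats the remaining configuration. Its proof uses Theorem 1 for $d=2$.

**Lemma 10 (Coplanar Directions).** *If $d=3$ and the directions span a plane, then a boost of $u$ has the form (b) or (c).*

### 4.2 Proof of Theorem 1

If $m\le1$, then $u$ depends only on $k\cdot x$ and $t$, and $k\cdot u$ is constant. A boost gives (a).

In the planar and spatial cases, Lemma 9 shows that at one time $u$ agrees with a boosted solution of the form (c) or (d). The two bounded flows then agree at all times. This settles $d=2$, and Lemma 10 covers what remains of $d=3$. ∎

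### 4.3 Proof of Corollary 2

Zero risk implies that $\nabla\cdot\mathcal N=0$ and that the vorticity equation holds on the cube. Both identities extend to $\mathbb R^d$ by analyticity. The field
$$h=\mathcal N(t)-\mathcal N(t_0)-\int_{t_0}^t\big(\nu\Delta\mathcal N-\mathbb P\nabla\cdot(\mathcal N\otimes\mathcal N)\big)$$
is bounded, divergence-free and curl-free, so it depends only on $t$. With $\xi'=h$, the field $u=\mathcal N(x+\xi(t),t)-h(t)$ is a bounded flow satisfying the hypothesis of Theorem 1. This proves part 1.

For a space-time net the identities extend to all $t\in\mathbb R$. By part 1, in a boosted frame $\nabla u$ is a bounded solution of the heat equation on $\mathbb R^d\times\mathbb R$. It is therefore constant, and it vanishes because $u$ is bounded in $x$. This proves part 2.

For part 3, fix $t$. By Lemma 3, the sum of the neurons whose $w_q$ are parallel to a given $k$ is an entire function of $k\cdot x$. Each nonconstant neuron has its poles on an arithmetic progression and is bounded outside the $\delta$-discs around them. For small $\delta$, the union of all these discs has bounded components. The maximum principle shows that the sum is bounded on $\mathbb C$, so it is constant. ∎

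## 5 Lemmas Towards the Classification

### 5.1 Proof of Lemma 3

**Fixed directions.** If a rational open ball misses $\operatorname{spec}u(\cdot,t)$ for uncountably many $t$, then by time analyticity it does so for all $t$. Outside a countable set of times the spectrum is therefore one set $S$, which contains the spectra of $u$ and $\partial_tu$ at every time. By hypothesis $S$ lies in finitely many lines. Let $\mathbb Rk_j$ be those that meet $S\setminus\{0\}$.

**Separating the waves.** Let $M_jf(x)$ be the limit, along a fixed free ultrafilter, of the averages of $f$ over expanding balls in $x+k_j^\perp$ centred at $x$. On functions with bounded derivatives, $M_j$ is a contraction that commutes with derivatives and with $L^1$ convolutions. Its values are functions of $k_j\cdot x$. It fixes such functions, and it sends ridge functions in other directions to constants.

A bounded function with spectrum in $\mathbb Rk_j$ depends only on $k_j\cdot x$. Localizing in frequency away from $0$ now shows that $u-\sum_jM_ju$ has spectrum in $\{0\}$, so it is constant in $x$. The same argument decomposes any smooth function with bounded derivatives of all orders $\ge0$ whose spectrum lies in finitely many lines through $0$.

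Write $M_ju=V_j(k_j\cdot x,t)$ and $r_j=u-V_j=\sum_{i\ne j}(V_i-M_jV_i)$. Applying $M_j$ to the equations shows that $b_j=k_j\cdot V_j$ is constant in space and time, and that
$$\partial_tV_j=\nu V_j''-b_jV_j'-\pi_jH_j',\qquad H_j=M_j[(r_j\cdot k_j)r_j]. \tag{5}$$
Here $\pi_j$ projects onto $k_j^\perp$. Set $U_j=\pi_jV_j$.

**Entire extension.** The flow extends holomorphically to a complex disc around $t_0$, with values in $L^\infty$. The mild equation persists along horizontal segments. On a smaller disc, parabolic smoothing therefore bounds every spatial derivative, and (5) holds.

On a horizontal segment $t_1+[0,\delta]$ in this disc, with $\delta\le1$, put
$$Q_n=\max_j\sup_\tau\tau^{n/2}\|V_j^{(n)}(t_1+\tau)\|_\infty .$$
Choose $\kappa\in(0,1)$ with $|k_i\cdot k_j|\le\kappa$ for $i\ne j$. Every derivative $k_j\cdot\nabla$ of $r_j$ gains a factor $\kappa$. Duhamel's formula on $[\tau(1-1/n),\tau]$ thus gives, for $n\ge2$,
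$$Q_n\le C\sqrt n\,Q_{n-1}+C\kappa^n\sum_{a=0}^n\binom naQ_aQ_{n-a}.$$

Choose $\gamma\in[\frac12,1)$ with $\kappa2^{1-\gamma}<1$, and let $A\ge Q_0$. We claim that $Q_n\le AK^n(n!)^\gamma$ for some $K$. For large $n$, the terms $a=0,n$ can be absorbed on the left. By induction the other terms contribute at most
$$CA^2K^n(n!)^\gamma\,n(\kappa2^{1-\gamma})^n.$$
The induction therefore closes for $K\ge4C$ and $n\ge n_0(A,C)$. Enlarging $K$ covers $n<n_0$.

These bounds are uniform in the segment. Summing the Taylor series in $\operatorname{Im}\zeta$ proves the lemma with $\rho=1/(1-\gamma)$. ∎

### 5.2 Proof of Lemma 4

For large $s$, the function $h(t)=\log^+\|U_j(\cdot,t)\|_s$ is subharmonic on $D$, with $0\le h\le Cs^\rho$. On a fixed smaller disc, the Riesz representation gives
$$h(t)=\int\log|t-w|\,d\omega(w)+H(t),$$
where the mass of $\omega\ge0$ and the gradient of $H$ are $O(s^\rho)$. Since $\log(1+x)\le\sqrt x$,
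$$h(t')-h(t)\le|t'-t|^{1/2}\int|t-w|^{-1/2}d\omega(w)+Cs^\rho|t'-t|.$$
Put $L=3\rho+2$. By Fubini's theorem and Markov's inequality, the integral is at most $s^L$ for real $t$ outside a set of measure $O(s^{-2\rho-2})$. For such $t$, Cauchy's estimate on a circle of radius $s^{-2L}$ gives
$$\|\partial_tU_j\|_s\le Cs^{2L}\max(1,\|U_j\|_s).$$

Apply the Borel-Cantelli lemma along $s_n=n^{1/(\rho+1)}$. For almost every $t$, the bound holds at all large $s_n$. It extends to intermediate $s$, because $\|\partial_tU_j\|_s$ is nondecreasing and $\log\|U_j\|_s$ changes by $O(1)$ between consecutive $s_n$. ∎

### 5.3 Proof of Lemma 5

Fix a direction $k$ and a plane $E$ containing $k$ and another line of directions.

**Identities within one plane.** The sum of the $N_{jl}$ over pairs in $E$ has spectrum in $E$. It also equals $N$ minus terms with spectra in other planes. Its spectrum thus lies in finitely many lines through $0$, so it is a sum of ridge functions. By (3), some product $\mathcal D$ of directional derivatives in $E$ satisfies
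$$\mathcal D\sum_{\{j,l\}\subset E}X_{jl}=0,\qquad \mathcal D\sum_{\{j,l\}\subset E}Y_{jl}=0. \tag{6}$$
We include a factor in $\mathcal D$ that annihilates functions of $k\cdot x$.

**Separating points.** Fix $\kappa<\kappa_1<\kappa_2<1$. Attach nonconstant functions $g_l\in\{\alpha_l,\beta_l\}$ to a nonempty set of lines $\pm l\ne\pm k$ in $E$. For any $K$ and all large $s$, there is $y\in E$ such that:

- $s\le k\cdot y\le|y|\le2s$;
- $cs\le|l\cdot y|\le\kappa_1s$ for all directions $l\ne\pm k$ in $E$;
- one of the numbers $\|g_l\|_{l\cdot y}$ exceeds $s^K$ times each of the others.

Indeed, the first two conditions hold on a disc of radius comparable to $s$. On it the $\varphi_{g_l}$ have slopes bounded away from zero. Using $(l\cdot y,l'\cdot y)$ as coordinates shows that two of them are within $K\log s$ of each other only on a set of area $O(s\log s)$.

**A comparison estimate.** Let $\Psi=\max\{\varphi_l(\kappa_2s):l\in E,\ l\ne\pm k\}$, so $\Psi\ge cs$. Let $f\in\mathcal E$, and let the $P_l$ be nonzero homogeneous polynomials. We claim that, at a separating point with $K$ large,
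$$\sup_{\operatorname{Im}z=y}\Big|\sum_lP_l(\partial_1,\partial_2)[f\otimes g_l](k\cdot z,l\cdot z)\Big|\le e^{C\Psi}\quad\Longrightarrow\quad\varphi_f(k\cdot y)\le C'\Psi. \tag{7}$$

We may assume $\varphi_f(k\cdot y)>2C\Psi$. By (2), the term with the largest $g_l$ is then at most $s^{-1}\|f\|\|g_l\|$, where norms are taken at heights $k\cdot y$ and $l\cdot y$.

Let $g$ be the lowest derivative of $g_l$ occurring in that term, and let $f^{(a)}$ be the derivative it multiplies. By (2) and convexity, $\|g\|\ge c\|g_l\|$ and $\|g^{(b)}\|\le C(\Psi/s)^b\|g\|$. The real parts of $k\cdot z$ and $l\cdot z$ are independent, so we may fix $l\cdot z$ with $|g|\ge\|g\|/2$. This gives
$$\|f^{(a)}\|\le C\sum_{b=1}^a(\Psi/s)^b\|f^{(a-b)}\|+Cs^{-1}\|f\|.$$
Thus $a\ge1$. The Landau-Kolmogorov inequality $\|f^{(b)}\|\le C\|f\|^{1-b/a}\|f^{(a)}\|^{b/a}$ now gives $\|f'\|\le C(\Psi/s)\|f\|$. By (2), $\varphi_f'(k\cdot y)\le C\Psi/s$, and convexity proves (7).

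**Applying the estimate.** In (6), the terms not involving $k$ are at most $e^{3\Psi}$.

Suppose that some $\alpha_l$ with $l\ne\pm k$ is nonconstant, and take the nonconstant $\alpha_l$ as the $g_l$. The first identity and (7) bound $\alpha_k$. At the same point $y$, the second identity and (7) then bound $\beta_k$.

If all these $\alpha_l$ are constant, the second identity bounds $\alpha_k$, with $g_l=\beta_l$. In summary,
$$\varphi_{\alpha_k}(s)\le C\Psi\quad\text{always}, \tag{8}$$
$$\varphi_k(s)\le C\Psi\quad\text{if }U_l\cdot k\text{ is nonconstant for some }l\in E. \tag{9}$$

In the planar case $\alpha_k$ determines $U_k$. In the spatial case, the components $\alpha_k$ for two different planes determine it. So (8) gives $\varphi_k(s)\le C\max_{l\ne\pm k}\varphi_l(\kappa_2s)$. This proves doubling. It also shows that every blow-down has nonparallel $k,k'$ with $F_k,F_{k'}\not\equiv0$.

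Finally, suppose that in the spatial case all directions with nonzero limit lie in $\operatorname{span}(k,k')$. Take a direction $l$ outside this plane. In $\operatorname{span}(k,l)$ only $\pm k$ have nonzero limit, so (9) forces $U_l\cdot k$ to be constant. Likewise $U_l\cdot k'$ is constant. Since $U_l\cdot l=0$, the profile $U_l$ is constant, a contradiction. ∎

### 5.4 Proof of Lemma 6

**Local exponentials.** We use a version of the flat-region argument of Macintyre (1938). Suppose that $s_n/r_n\to s$, that $F_k$ is differentiable at $s$ with derivative $\lambda>0$, and that $\operatorname{Im}\zeta_n=s_n$. By convexity, $\varphi_k'(s_n+\tau/\Lambda_n)/\Lambda_n\to\lambda$ locally uniformly in $\tau\in\mathbb R$.

The functions $U_k(\zeta_n+z/\Lambda_n)/\|U_k\|_{s_n}$ therefore form a normal family whose limits are bounded by $e^{\lambda\operatorname{Im}z}$. By Liouville's theorem, each limit is $Be^{-i\lambda z}$ for a vector $B$. Consequently, uniformly on the line $\operatorname{Im}\zeta=s_n$,
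$$U_k^{(a)}=(-i\lambda\Lambda_n)^aU_k+o(\Lambda_n^a\|U_k\|_{s_n}). \tag{10}$$

**Choice of level.** For $F_k\not\equiv0$, let $s_k(T)>0$ solve $F_k(s_k(T))=T$. For almost every $T$, all the $\lambda_k=F_k'(s_k(T))=1/s_k'(T)$ exist.

The derivative of a locally Lipschitz function vanishes almost everywhere on its zero set. So we may also assume that, whenever $j=ak+bk'$ with $k,k'$ nonparallel and $s_j(T)=as_k(T)+bs_{k'}(T)$, we have $1/\lambda_j=a/\lambda_k+b/\lambda_{k'}$. This says that $\lambda_jj$ lies on the affine line through $\lambda_kk$ and $\lambda_{k'}k'$.

**Crossing an edge.** Let $y^*$ be an interior point of the edge of $\Pi_T$ between the faces with normals $k,k'$. Let $J=\{j:j\cdot y^*=s_j(T)\}$. Then $J\subset E=\operatorname{span}(k,k')$, and the points $\lambda_jj$ for $j\in J$ lie on one line that misses $0$.

Slice the polytope $\{y:\Phi(r_ny)\le T\varphi(r_n)\}$ by $y^*+E$. Near $y^*$, the boundary of the slice is a polygonal path whose corners tend to $y^*$. Its normals lie in $J$, beginning with $k$ and ending with $k'$. Pass to a subsequence on which this list of normals is fixed.

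Let $y_n/r_n$ be the corner between consecutive normals $l,l'$. Choose $z_n$ with imaginary part $y_n$ such that $l\cdot z_n=\zeta_{l,n}$ and $l'\cdot z_n=\zeta_{l',n}$. Along a subsequence,
$$e^{-\Phi(y_n)}u(z_n+z/\Lambda_n)\to\sum_{j\in J}B_je^{-i\lambda_jj\cdot z},\qquad B_l=A_l,\quad B_{l'}=A_{l'}.$$
Dividing (4) by $\Lambda_n^2e^{2\Phi(y_n)}$ shows that the interactions (3) of the limiting waves sum to zero.

Write $B_j=a_j\,n\times j+b_jn$, where $n$ is the normal of $E$. Let $\tau_j$ be the position of $\lambda_jj$ along the common line, so that $c_{jj'}$ is a fixed nonzero multiple of $(\tau_{j'}-\tau_j)/(\lambda_j\lambda_{j'})$. Put
$$P(w)=\sum\frac{a_j}{\lambda_j}e^{\tau_jw},\qquad Q(w)=\sum a_j\lambda_je^{\tau_jw},\qquad R(w)=\sum b_je^{\tau_jw}.$$
The vanishing of the interactions reads $PQ'=P'Q$ and $PR'=P'R$.

If $P=0$, then $A_l$ and $A_{l'}$ are both multiples of $n$. Otherwise $Q$ and $R$ are multiples of $P$. In that case $a_la_{l'}\ne0$, $\lambda_l=\lambda_{l'}$ and $b_l/a_l=b_{l'}/a_{l'}$.

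In both cases, the rotation about $n$ taking $l$ to $l'$ takes $\mathbb CA_l$ to $\mathbb CA_{l'}$. Composing along the path, $\mathbb CA_{k'}$ is the parallel transport of $\mathbb CA_k$ along the great-circle arc from $k$ to $k'$.

**Holonomy.** We conclude as Kishimoto and Yoneda do for finitely many modes. The normal cones at the vertices of $\Pi_T$ tile the unit sphere by convex polygons. A symmetric polytope in $\mathbb R^3$ has at least six vertices, so one of these polygons has area in $(0,\pi)$.

By the Gauss-Bonnet theorem, transport around this polygon rotates the tangent plane by its area. At a corner $k$, the vector $A_k$ is an eigenvector of that rotation. Hence $-ik\times A_k=\epsilon A_k$ with $\epsilon=\pm1$. Transport preserves this equation, and the adjacency graph of the faces is connected. ∎

### 5.5 Proof of Lemma 7

**Part 1.** Take norms at heights $k\cdot y$ and $k'\cdot y$. By (2), (4) and the gap condition, $N_{kk'}$ and its first two derivatives are at most $\delta\|U_k\|\|U_{k'}\|$, where $\delta=|y|^{C-K}$.

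Differentiate $X_{kk'}$ and $Y_{kk'}$ once in each of the coordinates $k\cdot z$ and $k'\cdot z$. Up to a constant, the same bound then holds for
$$\alpha_k'\alpha_{k'}'''-\alpha_k'''\alpha_{k'}'\qquad\text{and}\qquad\alpha_k'\beta_{k'}''-\beta_k''\alpha_{k'}'.$$
The supremum of each product is the product of the suprema, since the two real parts are independent. Also $\|U_j\|\le C(\|\alpha_j'\|+\|\beta_j''\|)$ for $j=k,k'$, by (2).

For large $K$, the second expression and the bound on $\mu_k$ exclude $\alpha_{k'}'\equiv0$. Dividing by $\|\alpha_k'\|\|\alpha_{k'}'\|$ gives
$$|\mu_k-\mu_{k'}|\le C\delta(1+|\mu_k|)(1+|\mu_{k'}|).$$
This proves part 1 when $K$ is large.

**Part 2.** Write $\mu=(\mu^{(1)},\mu^{(2)})$. In the setting of (10),
$$\liminf_n\frac{\|\alpha_k\|_{s_n}}{\|U_k\|_{s_n}}>0\iff\mu_k^{(2)}(s_n)=O(\Lambda_n),\quad\text{and either implies}\quad\mu_k^{(1)}(s_n)\sim\lambda^2\Lambda_n^2. \tag{11}$$
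For the reverse implication, note that the bound on $\mu_k^{(2)}$ and (10) give $\|\beta_k\|\le C\|\alpha_k\|+o(\|U_k\|)$.

For almost every $y$ at which $(k,k')$ leads, both derivatives exist and Lemma 6 applies at $T=F_k(k\cdot y)$. The derivatives are positive because the values are positive. Moreover $k$ is a face normal of $\Pi_T$.

Choose $y_n$ with $y_n/r_n\to y$ and $k\cdot y_n=s_{k,n}$. The consequence stated after Lemma 6, together with (11), gives the asserted form of $\mu_k$. Since $\operatorname{gap}(y_n)\ge c\varphi(r_n)$, part 1 gives $\mu_{k'}=\mu_k+o(1)$. Applying (11) to $k'$ shows that the derivatives agree. ∎

### 5.6 Proof of Lemma 8

**A pair of least angle.** In any blow-down, positive values $F_l(l\cdot y)$ belonging to different lines are distinct for almost every $y$. Leading pairs therefore exist, by Lemma 5. Among all pairs that lead somewhere in some blow-down, choose $(k,k')$ with the least angle $\vartheta\in(0,\pi)$.

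Choose a unit vector $e$, orthogonal to no direction, such that $k\cdot e>k'\cdot e>0$ and
$$l\cdot e<k'\cdot e\quad\text{for every direction }l\ne k'\text{ with }\angle(k,l)\ge\vartheta. \tag{12}$$
The bisector of $k$ and $k'$ satisfies (12), by the spherical triangle inequality. A small generic perturbation towards $k$ has all the required properties.

**Following a ray.** Take $y_n$ and $\lambda$ from Lemma 7(2) for this pair. Take $K$ from Lemma 7(1) with $L=2\rho+3$. Let $\tau_n$ be the first $\tau\ge0$ at which the point $y=y_n+\tau e$ has $\operatorname{gap}(y)\le(K+1)\log|y|$. Then $\tau_n\ge cr_n$. Along the ray, $|y|$ is comparable to $r_n+\tau$.

The gap has local Lipschitz constant $O(|y|^\rho)$. So for $\tau\le\tau_n$, the gap condition of Lemma 7(1) holds within distance $|y|^{-\rho}$ of $y$.

Advance along the ray in steps of length $c|y|^{-\rho}$. In each step, first change $k\cdot y$ with $k'\cdot y$ fixed, and then do the reverse. By Lemma 7(1), each of $\mu_k,\mu_{k'}$ changes by $O(|y|^{-L})$ per step. These errors sum to $o(1)$, which also preserves the size hypothesis of that lemma. Hence, uniformly for $0\le\tau\le\tau_n$,
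$$\mu_k(k\cdot y),\ \mu_{k'}(k'\cdot y)=\big((1+o(1))\lambda^2\Lambda_n^2,\ O(\Lambda_n)\big). \tag{13}$$

Suppose that $\tau_n=\infty$ for some large $n$. Then $\mu_k(s)$ is bounded as $s\to\infty$. The Landau-Kolmogorov inequality gives $\|\alpha_k''\|_s\le C\|\alpha_k'\|_s$, so $\alpha_k'$ has finite type by (2). The bound on $\mu_k^{(2)}$ then shows that $U_k$ has finite type, and the same holds for $U_{k'}$. These two waves dominate all others along the ray, and $l\cdot e\ne0$ for every $l$. So all types are finite.

It remains to rule out the case that $\tau_n<\infty$ for all large $n$.

**Blowing down at the stopping point.** Put $R_n=|y_n+\tau_ne|$. Pass to a blow-down along $R_n$, with limits $G_l$ and scale $\tilde\Lambda_n=\varphi(R_n)/R_n$. Convexity and doubling give $\tilde\Lambda_n\ge c\Lambda_n$. We may assume that $\lambda\Lambda_n/\tilde\Lambda_n\to\tilde\lambda$, and that the rescaled pieces of the ray converge to a nondegenerate segment from $z_0$ to $z_1$.

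On this segment, $G_k$ and $G_{k'}$ dominate all the other $G_l$. Their derivatives are at least $\tilde\lambda$, because $\varphi_k'$ and $\varphi_{k'}'$ are nondecreasing and start at $(1+o(1))\lambda\Lambda_n$. By (11) and (13), the derivatives equal $\tilde\lambda$ wherever they exist and are positive.

By Lemma 5, $\max_lG_l(l\cdot z)>0$ at generic points of the segment. Thus $\tilde\lambda>0$, and both functions are affine with slope $\tilde\lambda$ on the corresponding intervals. Since $k\cdot e>k'\cdot e$, it follows that
$$G_k(k\cdot z_1)>G_{k'}(k'\cdot z_1)>0.$$
By the definition of $\tau_n$, a direction $j$ on a third line satisfies $G_j(j\cdot z_1)=G_{k'}(k'\cdot z_1)$.

**The contradiction.** Consider the convex function $H(y)=\max_{l\ne\pm k}G_l(l\cdot y)$. Two of its constituents are positive and maximal at $z_1$, and their subgradients there are nonzero and nonparallel. So $H$ is not differentiable at $z_1$.

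For almost every $y$ near $z_1$, some pair $(k,l(y))$ leads. Lemma 7(2) and the choice of $\vartheta$ give
$$\nabla H(y)=G_k'(k\cdot y)\,l(y),\qquad\angle(k,l(y))\ge\vartheta. \tag{14}$$
Since $H=G_{k'}$ on the segment, every $\xi\in\partial H(z_1)$ satisfies $\xi\cdot e\ge\tilde\lambda\,k'\cdot e$.

Near $z_1$, on the side $k\cdot y<k\cdot z_1$, we have $G_k'=\tilde\lambda$. If a direction $l$ occurs in (14) arbitrarily near $z_1$ on this side, then $\tilde\lambda l\in\partial H(z_1)$, and (12) forces $l=k'$. So $H$ is affine with gradient $\tilde\lambda k'$ on a half-ball. Consequently
$$\partial H(z_1)\subset\{\tilde\lambda k'+ak:a\ge0\}.$$
If $a>0$, this vector makes an angle less than $\vartheta$ with $k$. Every limit at $z_1$ of the gradients in (14) is therefore $\tilde\lambda k'$. Since $H$ is locally Lipschitz, it is differentiable at $z_1$, a contradiction. ∎

### 5.7 Proof of Lemma 9

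Let $\lambda_k$ now denote the type of $U_k$, and put $\lambda=\max\lambda_k$. The polytope $\mathcal P=\operatorname{conv}\{\lambda_kk\}$ contains $S$ and has $0$ in its interior. Every blow-down is $F_k(s)=\lambda_k|s|/\lambda$. The face normals of $\Pi_T$ are the directions of the vertices of $\mathcal P$.

**The vertices.** List the points $\lambda_kk$ on an edge of $\mathcal P$ in order as $\xi_1,\dots,\xi_r$. Slightly tilt a vector exposing that edge towards either end. Lemma 7(2) gives $|\xi_1|=|\xi_2|$ and $|\xi_{r-1}|=|\xi_r|$. Strict convexity of $|\xi|^2$ forces $r=2$. Thus all vertices have length $\lambda$, and an edge contains no other point of $S$.

For adjacent vertices $\lambda k,\lambda k'$, the point $\lambda(k+k')$ lies outside $\mathcal P$. It also lies outside the spectrum of every interaction except possibly $N_{kk'}$. By (3) and (4), near $(a,b)=(\lambda,\lambda)$,
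$$(a^2-b^2)\,\hat\alpha_k(a)\otimes\hat\alpha_{k'}(b)=0,\qquad b\,\hat\alpha_k(a)\otimes\hat\beta_{k'}(b)=a\,\hat\beta_k(a)\otimes\hat\alpha_{k'}(b).$$
Both $\alpha_k$ and $\alpha_{k'}$ have type $\lambda$, by the consequence stated after Lemma 6. The support of a tensor product is the product of the supports. So the first identity shows that $\lambda$ is isolated in both of their spectra. The second then excludes spectral points of $\beta_k,\beta_{k'}$ in a punctured neighbourhood of $\lambda$.

Since the profiles are bounded, each vertex wave is a sinusoid of frequency $\lambda$ plus a function of smaller type. In the spatial case, Lemma 6 shows that all these sinusoids have the same curl eigenvalue $\epsilon\lambda$.

**The interior.** Set $W_q=q\times U_q'-\epsilon\lambda U_q$ in the spatial case, and $W_q=\alpha_q''+\lambda^2\alpha_q$ in the planar case. The type $\eta_q$ of $W_q$ is less than $\lambda$. In the two cases respectively,
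$$N=\sum_{j\ne q}\operatorname{curl}(W_q\times U_j),\qquad N=n\sum_{j\ne q}c_{jq}\alpha_jW_q .$$
It suffices to show that every $W_q$ is constant. Suppose otherwise.

Terms with constant $W_q$ have spectrum in $\mathcal P$. The spectrum of any other term lies in the half-space
$$\xi\cdot y\le e_{jq}:=\lambda_j|j\cdot y|+\eta_q|q\cdot y|.$$
Choose adjacent vertex directions with $\eta_{k'}\ge\eta_k$, and a generic $y$ at which $(k,k')$ leads. If $j,q\ne\pm k$, then $e_{jq}<e_{kq}$. If $j\ne\pm k$, then
$$e_{jk}\le\lambda\,k'\cdot y+\eta_k\,k\cdot y<\lambda\,k\cdot y+\eta_k\,k'\cdot y\le e_{kk'}.$$
So, among terms with $\eta_q>0$, the maximum is attained by a single term $(k,q)$. Orient $q$ so that $q\cdot y>0$, and put $\xi=\lambda k$ and $\eta=\eta_qq$. Then $\xi+\eta\notin\mathcal P$.

Near $\xi+\eta$, the only contribution to $\hat N$ comes from $W_q$ and the mode $Ae^{i\xi\cdot x}$ of $U_k$. In the planar case it is nonzero. In the spatial case, the multiplier acting on $\hat W_q$ is, up to a factor $i$,
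$$B\mapsto(\eta\cdot A)B-(\xi\cdot B)A,\qquad B\perp\eta.$$
Here $\eta\cdot A\ne0$, because the real and imaginary parts of $A$ span $k^\perp$. If the image of $B$ vanishes, taking its product with $\eta$ gives $\xi\cdot B=0$, and then $B=0$. The multiplier is thus injective.

Hence $\xi+\eta\in\operatorname{spec}N$, which contradicts (4). ∎

### 5.8 Proof of Lemma 10

Let $n$ be normal to the plane of directions, and write $u=v+\theta n$ with $v\perp n$. Then $v$ is a two-dimensional bounded flow, and
$$\partial_t\theta+v\cdot\nabla\theta=\nu\Delta\theta. \tag{15}$$
Apply Theorem 1 to $v$, and work in the resulting frame. If $v$ is constant, we obtain (b).

**A single horizontal wave.** Suppose that $v=\alpha(k\cdot x,t)\,n\times k$ is nonconstant. With $\partial=(n\times k)\cdot\nabla$, equation (15) gives
$$\alpha\,\partial^2\theta=-(\partial_t-\nu\Delta)\partial\theta,\qquad\partial\theta=\sum_{l\ne\pm k}c_{kl}\beta_l'.$$
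The sum is nonempty, and at a good time its $\beta_l$ are nonconstant. Evaluate at a separating point from Section 5.3, with $g_l=\beta_l$. The left side has supremum at least $c\|\alpha\|_s\max\|\beta_l\|$. By Lemma 4, the right side is at most $s^C\max\|\beta_l\|$. This is impossible, since $\alpha$ has positive type.

**A horizontal Taylor flow.** It remains to treat $v=n\times\nabla\psi$, where $\psi=e^{-\nu\lambda^2t}\psi_0$ has frequencies on at least two lines.

Fix a direction $k$ and a frequency $\xi$ of $\psi$ not parallel to $k$. The affine line $\xi+\mathbb Rk$ contains at most two frequencies of $\psi$. Apart from finitely many points, the only contribution to the Fourier transform of (15) on this line comes from
$$e^{i\xi\cdot x}\,(a+a'e^{i\delta k\cdot x})\,\beta_k'(k\cdot x),\qquad a\ne0,\ \delta\ne0.$$
Thus $(a+a'e^{i\delta\zeta})\beta_k'(\zeta)$ is a trigonometric polynomial.

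So is $\beta_k'$, by a special case of a theorem of Ritt (1929). Indeed, if $a'\ne0$, division leaves a remainder with frequencies in $[0,|\delta|)$. Since $\beta_k'$ is entire, this remainder vanishes on a progression of step $2\pi/|\delta|$, and so it is zero.

Hence $S$ is finite. We have reached the finite-mode setting of Kishimoto and Yoneda, and for completeness we finish directly.

Assume that $\theta$ is not constant. Let $X,Y$ be Fourier terms of $\psi$ at consecutive vertices of the convex hull $\mathcal P$ of its spectrum, in counterclockwise order. Let $\vartheta\in(0,\pi)$ be the angle between these vertices, and put $Z=X+Y$. Grade frequencies by the linear function equal to $1$ on this edge. In the coordinates $X,Y$,
$$(n\times\nabla Z)\cdot\nabla=-\lambda^2\sin\vartheta\;XY(\partial_Y-\partial_X).$$
A nonzero trigonometric polynomial of pure degree $r>0$ annihilated by this operator is locally a multiple of $Z^r$. Since it is entire, $r$ is an integer.

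By (15), if $\theta$ has positive top degree $r$, its top part is $\gamma(t)Z^r$. Some edge has positive top degree, and the next edge then has top degree at least as large. Going around $\mathcal P$ shows that $r$ and $\gamma\not\equiv0$ are the same on all edges.

The remainder $R=\theta-\gamma\psi^r$ has top degree less than $r$ on each edge. A top degree in $(r-1,r)$ is impossible, since (15) would force it to be an integer. So $\operatorname{spec}R\subset(r-1)\mathcal P$. If $r=1$, then (15) shows that $R$ and $\gamma$ are constant, which is (c).

Suppose that $r\ge2$. Write the part of $R$ of degree $r-1$ as $Z^{r-1}f(w)$, where $w=Y/Z$, and follow a complex path on which $w$ runs over $(0,1)$. The function $f$ has finite limits at the two ends. They are the coefficients of $X^{r-1}$ and $Y^{r-1}$ in $R$.

Since $\nabla Z\cdot\nabla Z=-\lambda^2Z^2+2\lambda^2(1-\cos\vartheta)XY$, the part of (15) of degree $r$ reads
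$$\gamma'+\nu\lambda^2r(r-1)\gamma=\lambda^2w(1-w)\big[\sin\vartheta\,f'(w)+2\nu\gamma\,r(r-1)(1-\cos\vartheta)\big].$$
Boundedness of $f$ forces the left side to vanish. Therefore
$$f(1)-f(0)=-2\nu\gamma\,r(r-1)\tan(\vartheta/2).$$
Summed around $\mathcal P$, the left sides cancel, while all the tangents are positive. Hence $\gamma\equiv0$, a contradiction. ∎

## 6 The Taylor-Green Vortex and the Role of the Hypotheses

The benchmark of Andre-Sloan et al. can be written as
$$u=\tfrac12e^{-2\pi^2\nu t}\big[(-1,1)\sin\pi(x_1+x_2)+(1,1)\sin\pi(x_1-x_2)\big].$$
This is case (c). By Theorem 1, every exact bounded depth-2 flow in the plane with more than one direction is a vortex array of this kind, up to a change of frame.

The exact representation needs time-dependent weights. By Corollary 2, no space-time net with an admissible activation has zero residual and matches this initial condition, at any width. The same holds for every nonconstant initial condition. If the activation is $\tanh$ or $\tanh^3$, time-dependent weights do not help either.

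The following examples show why the hypotheses are needed.

- **Boundedness.** If all $|w_q|=\lambda$, then $\sum_qa_qw_q^\perp\exp(w_q\cdot x+\nu\lambda^2t)$, with scalars $a_q$, solves (1) in the plane. So the exponential activation has exact space-time nets of every width.
- **Incompressibility.** The function $-2\nu\tanh x$ is a steady solution of the viscous Burgers equation.
- **Viscosity.** For the Euler equations, $\gamma\psi_0$ in (c) can be replaced by any polynomial in $\psi_0$ (Kishimoto and Yoneda 2022).
- **Dimension.** In $\mathbb R^2\times\mathbb R^2$, two Taylor flows with different wavelengths can be combined.

## 7 Conclusion

In two and three dimensions, a bounded viscous flow can keep its spectrum on finitely many lines only if its projected nonlinear term vanishes. An admissible activation may improve approximation or generalization, but it cannot make a finite depth-2 net exact for nonlinear dynamics.

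Our result is qualitative. It remains open how fast the least risk can decrease with the width, uniformly over activations. We also leave open the classification for $d\ge4$, and for the Euler equations, where the smoothing argument of Lemma 3 is unavailable.
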